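\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{A sharp correlation inequality for random points in a hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n\ge3$ independent uniform points $X_1,\ldots,X_n$ in $[0,1]^k$. Let $W$ consist of the vectors dominated coordinatewise by none of $X_3,\ldots,X_n$, and $S$ of those which dominate all of them. Jacobovic and Zuk stated that $P(X_2\in W|X_1\in W)\le P(X_2\in W|X_1\in S)$. We prove that, for all $n\ge3$ and $k\ge1$,
\[
P(X_2\in W|X_1\in W)-P(X_2\in W)\le\frac{C_k}{k}\big[P(X_2\in W|X_1\in S)-P(X_2\in W)\big],
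\]
with an explicit $C_k$ which is best possible in every dimension. The factor $C_k/k$ equals one for $k\le2$ and exceeds one for $k\ge3$. Thus the earlier statement is true for $k\le2$, but false for every $k\ge3$ once $n$ is large. For all sufficiently large $k$, it holds exactly up to a threshold $n_k\sim k(3/2)^k$. We also show that the correlation of the events $\{X_1\in W\}$ and $\{X_2\in W\}$ is always at most $8\min\{n^{-7/16},(12-8\sqrt2)^{k-1}\}$, and that the exponent $7/16$ and the base $12-8\sqrt2$ are optimal.
\end{abstract}

\section{Introduction}
For $x,y\in\mathbb{R}^k$, write $x\prec y$, and say that $y$ dominates $x$, if $x_j\le y_j$ for all $j$. Given independent uniform points $X_1,\ldots,X_n$ in $[0,1]^k$, where $n\ge3$, put
\[
W\equiv\{x;\ x\not\prec X_i\text{ for all }3\le i\le n\},\qquad S\equiv\{x;\ X_i\prec x\text{ for all }3\le i\le n\}.
\]
The main theorem of Jacobovic and Zuk \cite[Theorem 2]{JZ} asserts that, for all $n$ and $k$,
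\begin{equation}\label{eq:JZ}
P(X_2\in W|X_1\in W)\le P(X_2\in W|X_1\in S).
\end{equation}
We find the optimal comparison between these two probabilities. With $p\equiv P(X_2\in W)$, our main result is
\begin{equation}\label{eq:main}
P(X_2\in W|X_1\in W)-p\le\frac{C_k}{k}\big[P(X_2\in W|X_1\in S)-p\big]\qquad(n\ge3,\ k\ge1),
\end{equation}
where $C_k$, defined in Eq.~\eqref{eq:Ck}, cannot be lowered for any $k$. For $k\le2$ we have $C_k=k$, and \eqref{eq:main} coincides with \eqref{eq:JZ}. For $k\ge3$ we have $C_k>k$, so \emph{the inequality \eqref{eq:JZ} is false in general}, and \eqref{eq:main} is its sharp replacement.

Both inequalities turn out to be bounds on
\[
\rho_{n,k}\equiv\mathrm{Corr}\big(\ind_{\{X_1\in W\}},\ind_{\{X_2\in W\}}\big).
\]
Since $C_k$ grows exponentially, we complement \eqref{eq:main} by a family of bounds which trade decay in $n$ against decay in $k$. One of them, $\rho_{n,k}\le8n^{-7/16}$, does not involve the dimension. Let $E_{i,n}$ be the event that $X_i$ is a maximum, \textit{i.e.,} that none of the other $n-1$ points dominates it. It follows that $E_{1,n}$ and $E_{2,n}$ become uncorrelated as $n\to\infty$, uniformly in $k$.

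Section~\ref{sec:main} proves \eqref{eq:main} and discusses a conjecture from \cite{JZ}. Section~\ref{sec:related} states and then proves the family of bounds, the threshold for \eqref{eq:JZ} in high dimension, and the application to maxima.

\subsection{Related literature}
The inequality \eqref{eq:JZ} was proposed as a relative of the FKG and XYZ inequalities \cite{FKG,Shepp}. The argument in \cite{JZ} establishes a relation $A_1A_2\le A_3A_4$ between four conditional probabilities given $(X_1,X_2)$, and then integrates it. This gives $\E(A_1A_2)\le\E(A_3A_4)$, whereas \eqref{eq:JZ} requires $\E A_1\,\E A_2\le\E A_3\,\E A_4$. Hence that argument does not settle even the case $k=2$. The asymptotic independence result of \cite{JZ} is unaffected, because a second proof of it is given there.

Let $K_n\equiv\sum_{i=1}^n\ind_{E_{i,n}}$ be the number of maxima. For fixed $k\ge2$, Barndorff-Nielsen and Sobel \cite{BS} and Bai, Chao, Hwang and Liang \cite{BCHL} proved, respectively, that
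\begin{equation}\label{eq:known}
\E K_n\sim\frac{\log^{k-1}n}{(k-1)!},\qquad \mathrm{Var}\,K_n\sim\Big(\frac1{(k-1)!}+c_k\Big)\log^{k-1}n\qquad\text{as }n\to\infty,
\end{equation}
with explicit constants such as $c_2=0$ and $c_3=\pi^2/6$. See \cite{BDHT} for refinements. The limit which shows that $C_k$ cannot be lowered is equivalent to this variance formula (Remark~\ref{rem:Bai}), although we derive it directly. The new point in \eqref{eq:main} is that the limiting constant is valid for every sample size. Our proof starts from two standard devices: splitting the coordinates according to which of two points is larger, as in the variance computations just cited, and a recursion on the dimension, as in \cite{BKST}.

When $k$ grows like $\log n$, Ilienko and Jin \cite{IJ} and Bhattacharjee, Ilienko, Jin and Molchanov \cite{BIJM} obtained limit laws for $n-K_n$. The latter paper is the closest to Section~\ref{sec:related}. For a Poisson sample of intensity $n$ with $k/\log n\to\beta\in(0,\infty)$, its Sections 4 and 5 determine the variance of the undominated volume up to a factor $n^{o(1)}$, and up to $1+o(1)$ when $\beta>12/7$. The value $\beta=1/\log(3/2)$, which matches the exponential order of our threshold, appears there as a transition point for the variance of the number of dominated points. Lemmas~\ref{lem:dense} and \ref{lem:sparse} below are finite-sample counterparts of those estimates. In contrast with these limit results, the upper bounds in Theorems~\ref{thm:main}, \ref{thm:family} and \ref{thm:indep} hold for all $n$ and $k$ with explicit constants.

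Only the coordinatewise ranks matter, so our theorems apply to any distribution with independent continuous coordinates.

\section{A sharp correlation inequality}\label{sec:main}
Divide $k$ independent $U(0,1)$ variables into two groups by independent fair coin tosses. Let $U$ and $V$ be the products over the two groups, an empty product being one. Define
\begin{equation}\label{eq:Ck}
R\equiv U+V-UV,\qquad C_k\equiv2^k\,\E\big[R^{-2}-(U+V)^{-2}\big].
\end{equation}
By independence,
\begin{equation}\label{eq:mom}
2^k\,\E(U^sV^t)=\Big(\frac1{1+s}+\frac1{1+t}\Big)^k,\qquad s,t>-1.
\end{equation}
Since $R\ge\sqrt{UV}$, the bracket in \eqref{eq:Ck} is at most $2UV/R^3\le2(UV)^{-1/2}$. Hence $C_k\le2\cdot4^k$.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item The inequality \eqref{eq:main} holds for every $n\ge3$ and $k\ge1$.
\item For every fixed $k$, the ratio of its two sides tends to one as $n\to\infty$.
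\item $C_1=1$, $C_2=2$, $C_3=2+\pi^2/3$, and $C_k>k$ for every $k\ge3$.
\end{enumerate}
In particular, \eqref{eq:JZ} holds for all $n\ge3$ if $k\le2$, and fails for all sufficiently large $n$ if $k\ge3$.
\end{theorem}

From now on, write
\[
m\equiv n-2,\qquad v\equiv P(X_1,X_2\in W)-p^2=\rho_{n,k}\,p(1-p),\qquad \eps_{n,k}\equiv1-(1-1/n)^k.
\]
The left-hand side of \eqref{eq:main} equals $(1-p)\rho_{n,k}$. For the right-hand side, note that on $\{X_1\in S\}$ the event $\{X_2\notin W\}$ forces $X_2\prec X_1$, and that $P(X_2\prec X_1|X_1\in S)=(1-1/n)^k$. Given $X_1$ and that it dominates all the other points, those points are independent and uniform in the box below $X_1$. Rescaling this box gives
\[
P(X_2\notin W|X_1\in S)=(1-1/n)^k(1-p),
\]
a formula which is also derived in \cite{JZ}. The bracket in \eqref{eq:main} therefore equals $(1-p)\eps_{n,k}$, and
\begin{equation}\label{eq:equiv}
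\eqref{eq:JZ}\iff\rho_{n,k}\le\eps_{n,k},\qquad\qquad \eqref{eq:main}\iff\rho_{n,k}\le\frac{C_k}{k}\,\eps_{n,k}.
\end{equation}

Let $a$, $b$ and $c$ be the volumes of the parts of the cube which dominate $X_1$, $X_2$ and both, respectively. Then $a$ and $b$ are independent, each with density
\[
f_k(t)\equiv\frac{\log^{k-1}(1/t)}{(k-1)!}\,\ind_{\{0<t<1\}},
\]
and $p=\E(1-a)^m$. For two independent $U(0,1)$ variables, the maximum has density $2t$, the ratio of the minimum to the maximum is uniform, and these two quantities and the index of the minimum are independent. Applying this to $1-X_{1j}$ and $1-X_{2j}$ for each $j$ yields
\begin{equation}\label{eq:TUV}
a=TU,\qquad b=TV,\qquad c=TUV,
\end{equation}
where $(U,V)$ is as above and $T$ is independent of it, with density $2^ktf_k(t)$. In particular $c\ge ab$. Conditioning on $(X_1,X_2)$ gives
\begin{equation}\label{eq:v}
v=\E\big[(1-a-b+c)^m-(1-a)^m(1-b)^m\big]=m\,\E\big[(c-ab)\zeta^{m-1}\big],
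\end{equation}
where, given $(X_1,X_2)$, the variable $\zeta$ is uniform on $[(1-a)(1-b),\,1-a-b+c]$.

Finally, let $q_{j,k}(l)$ be the probability that a uniform point in $[0,1]^k$ is dominated by exactly $j$ of $l$ further independent uniform points. Thus $q_{j,k}(l)=\binom lj\E[a^j(1-a)^{l-j}]$ for $j\le l$, and $p=q_{0,k}(m)$. The number of further points with a larger last coordinate is uniform on $\{0,\ldots,l\}$, so
\begin{equation}\label{eq:rec}
q_{j,1}(l)=\frac{\ind_{\{j\le l\}}}{l+1},\qquad q_{j,k}(l)=\frac1{l+1}\sum_{i=0}^lq_{j,k-1}(i)\quad(k\ge2).
\end{equation}
The proof of Theorem~\ref{thm:main} compares both $v$ and $p(1-p)$ with $q_{2,k}(n-1)$.

\begin{lemma}\label{lem:C}
The third part of Theorem~\ref{thm:main} holds. In particular, $C_k\ge2$ for $k\ge2$.
\end{lemma}
\begin{proof}
Write $C_k=\sum_{j=0}^k\binom kjd_j$, where $d_j=d_{k-j}\ge0$ is the conditional mean of the bracket in \eqref{eq:Ck} given that $U$ has $j$ factors. Let $Y$ be a product of $k-1$ independent $U(0,1)$ variables, and put $\gamma\equiv\E(1+Y)^{-1}$. For $0<y\le1$,
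\[
\int_0^1\frac{du}{(1+uy)^2}=\frac1{1+y},\qquad\int_0^1\Big[\frac1{(u+y-uy)^2}-\frac1{(u+y)^2}\Big]du=\frac1{1+y}.
\]
Hence $d_0=1-\gamma$ and $d_1=\gamma$, which gives $C_1=1$ and $C_2=2$. For $k=3$ we have $\gamma=\sum_{i\ge0}(-1)^i(i+1)^{-2}=\pi^2/12$ and $C_3=2+4\gamma$. For every $k\ge3$, the terms $j=1$ and $j=k-1$ are distinct and contribute $2k\gamma$. This exceeds $k$, because $Y<1$ almost surely.
\end{proof}

\begin{lemma}\label{lem:vq}
If $k\ge2$ and $n\ge3$, then $v\le C_k\,q_{2,k}(n-1)/(n-1)$.
\end{lemma}
\begin{proof}
For $s>0$ and $j\ge1$, define
\[
g_j(s)\equiv\int_0^{\min\{1,1/s\}}t^2(1-ts)^{m-1}f_j(t)\,dt=s^{-3}\int_0^1y^2(1-y)^{m-1}f_j(y/s)\,dy.
\]
The first expression shows that $g_j$ is non-increasing. By Eqs.~\eqref{eq:TUV} and \eqref{eq:v}, and since $(1-a)(1-b)\ge(1-a-b)_+$,
\begin{equation}\label{eq:vg}
v\le\E\big[(1-TR)^m-(1-T(U+V))_+^m\big]=m\,2^k\,\E\int_R^{U+V}g_k(s)\,ds.
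\end{equation}
The identity $f_k(y/s)=\int_0^sf_{k-1}(y/r)\,dr/r$ and the monotonicity of $g_{k-1}$ imply that, for every $s>0$,
\[
s^3g_k(s)=\int_0^sr^2g_{k-1}(r)\,dr\le g_k(1)+\frac{g_{k-1}(1)}3\,(s^3-1).
\]
Divide by $s^3$ and substitute into \eqref{eq:vg}. By Eqs.~\eqref{eq:Ck} and \eqref{eq:mom},
\[
2^k\,\E\int_R^{U+V}s^{-3}ds=\frac{C_k}2,\qquad2^k\,\E\int_R^{U+V}ds=2^k\,\E(UV)=1.
\]
As $C_k\ge2$, we obtain
\[
v\le m\Big[\frac{C_k}2\,g_k(1)+\frac{g_{k-1}(1)}3\Big(1-\frac{C_k}2\Big)\Big]\le\frac{mC_k}2\,g_k(1).
\]
The claim follows from $q_{2,k}(n-1)=\frac12m(n-1)g_k(1)$.
\end{proof}

\begin{lemma}\label{lem:qp}
If $k\ge2$ and $n\ge3$, then
\[
q_{2,k}(n-1)\le(1-1/n)^{k-1}\,p(1-p).
\]
If $k=2$ and $n\ge4$, the right-hand side may be multiplied by $1-\frac1{2n}$.
\end{lemma}
\begin{proof}
The harmonic numbers $H_l\equiv\sum_{i=1}^l1/i$ satisfy $H_l^2\le9l/8$ for $l\ge2$. This is checked directly for $l=2,3$. For $l\ge3$, the bound $H_i\le(i+1)/2$ gives
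\[
H_{l+1}^2-H_l^2=\frac{H_l+H_{l+1}}{l+1}\le\frac{2l+3}{2l+2}\le\frac98.
\]

Let $k=2$ and $l=n-1$. By Eq.~\eqref{eq:rec}, $p=H_l/l$ and $nq_{2,2}(l)=H_l+1/n-3/2$. Therefore
\[
l\,p(1-p)-nq_{2,2}(l)=\frac32-\frac1n-\frac{H_l^2}l\ge\frac38-\frac1n.
\]
This is positive for $n\ge3$. For $n\ge4$ it is at least $1/8\ge l\,p(1-p)/(2n)$. Both claims for $k=2$ follow.

Now let $k\ge3$, assume the first claim in dimension $k-1$, and put $\phi(x)\equiv x(1-x)$. Then
\[
q_{2,k}(n-1)=\frac1n\sum_{i=1}^mq_{2,k-1}(i+1)\le\frac{(1-1/n)^{k-2}}n\sum_{i=0}^m\phi\big(q_{0,k-1}(i)\big)\le(1-1/n)^{k-1}\phi(p).
\]
The last step uses the concavity of $\phi$ and the fact that, by Eq.~\eqref{eq:rec}, $p$ is the average of the $n-1$ numbers $q_{0,k-1}(i)$, $0\le i\le m$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
For $k=1$, the sets $S$ and $W$ differ by one point, so \eqref{eq:main} is an equality. Let $k\ge2$.
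\begin{enumerate}
\item Lemmas~\ref{lem:vq} and \ref{lem:qp} give
\begin{equation}\label{eq:rhoC}
\rho_{n,k}\le\frac{C_k}n\Big(1-\frac1n\Big)^{k-2}.
\end{equation}
For $k\ge3$, the inequality of arithmetic and geometric means yields
\[
\eps_{n,k}=\frac1n\sum_{i=0}^{k-1}\Big(1-\frac1n\Big)^i\ge\frac kn\Big(1-\frac1n\Big)^{(k-1)/2}\ge\frac kn\Big(1-\frac1n\Big)^{k-2},
\]
and \eqref{eq:main} follows from \eqref{eq:equiv}. For $k=2$ and $n\ge4$, the two lemmas give $\rho_{n,2}\le\frac2n(1-\frac1{2n})=\eps_{n,2}$. For $k=2$ and $n=3$, we have $p=3/4$ and $v=1/9-1/16$, so $\rho_{3,2}=7/27<5/9=\eps_{3,2}$.

\item Substituting $T=y/n$ in Eq.~\eqref{eq:v} gives
\[
\frac{n^2v}{f_k(1/n)}=2^k\,\E\int_0^n\Big[\Big(1-\frac{yR}n\Big)^m-\Big(1-\frac{yU}n\Big)^m\Big(1-\frac{yV}n\Big)^m\Big]\frac{f_k(y/n)}{f_k(1/n)}\,y\,dy.
\]
The integrand is non-negative and converges to $(e^{-yR}-e^{-y(U+V)})y$. By Fatou's lemma, the lower limit of the left-hand side is at least $C_k$. The first formula in \eqref{eq:known} gives $np\sim f_k(1/n)$, so $\liminf_nn\rho_{n,k}\ge C_k$. Together with \eqref{eq:rhoC}, this shows that $n\rho_{n,k}\to C_k$. It remains to note that $n\eps_{n,k}\to k$.

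\item This is Lemma~\ref{lem:C}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Conjectures}
Conjecture 1 of \cite{JZ} extends \eqref{eq:JZ} to more general intersections of unions of pairwise comparisons. After reflecting the coordinates, \eqref{eq:JZ} is its special case in which each of the $n-2$ clauses compares the $k$ coordinates of two points. Theorem~\ref{thm:main} therefore disproves that conjecture. An explicit counterexample is given in Remark~\ref{rem:ex}.

One may still ask for the full set of pairs $(n,k)$ which satisfy \eqref{eq:JZ}.

\begin{conjecture}
For every $k\ge3$, if \eqref{eq:JZ} fails for some $n$, then it fails for all larger $n$.
\end{conjecture}

Theorem~\ref{thm:threshold} proves this for all sufficiently large $k$. We have no proof for the remaining finitely many dimensions.

\section{Some related results}\label{sec:related}
Below, $\gtrsim$ and $\lesssim$ denote inequalities up to a positive absolute constant.

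\subsection{Sample size versus dimension}
For $\alpha\in[0,1]$, define
\[
B_\alpha\equiv4\big(\sqrt{2-\alpha}-\sqrt{1-\alpha}\big)^2.
\]
In particular, $B_0=12-8\sqrt2\approx0.686$, $B_{7/16}=1$ and $B_1=4$.

\begin{theorem}\label{thm:family}\leavevmode
\begin{enumerate}
\item For all $n\ge3$, $k\ge1$ and $\alpha\in[0,1]$,
\[
\rho_{n,k}\le8B_\alpha^{k-1}n^{-\alpha}.
\]
In particular, $\rho_{n,k}\le8(12-8\sqrt2)^{k-1}$ and $\rho_{n,k}\le8n^{-7/16}$.
\item Neither the base $B_\alpha$ nor the exponent $7/16$ can be improved. For every fixed $\alpha\in[0,1]$ and all sufficiently large $k$,
\[
\sup_{n\ge3}n^\alpha\rho_{n,k}\gtrsim k^{-3/2}B_\alpha^k,
\]
and for all sufficiently large $n$,
\[
\sup_{k\ge1}\rho_{n,k}\gtrsim n^{-7/16}(\log n)^{-3/2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{thm:main} shows that $C_k=\sup_nn\rho_{n,k}$. Taking $\alpha=1$ thus gives $C_k^{1/k}\to4$ as $k\to\infty$.
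\end{remark}

\subsection{A threshold}
By \eqref{eq:equiv}, the inequality \eqref{eq:JZ} holds exactly when $\rho_{n,k}/\eps_{n,k}\le1$. In high dimension, this ratio crosses one only once.

\begin{theorem}\label{thm:threshold}
Let $\nu_k\equiv k(3/2)^k$. As $k\to\infty$, uniformly in $3\le n\le2\nu_k$,
\begin{equation}\label{eq:ratio}
\frac{\rho_{n,k}}{\eps_{n,k}}=\frac n{\nu_k}+O(0.98^k).
\end{equation}
For every sufficiently large $k$, there is an integer $n_k=\nu_k[1+O(0.98^k)]$ such that \eqref{eq:JZ} holds for all $3\le n\le n_k$ and fails for all $n>n_k$.
\end{theorem}

\subsection{Asymptotic independence}
In \cite[Theorem 3]{JZ}, the correlation of $E_{1,n}$ and $E_{2,n}$ is shown to be $o(n^{-1}\log^{k-1}n)$ for fixed $k\ge2$. The next bound needs no restriction on the dimension.

\begin{theorem}\label{thm:indep}
For all $n\ge3$ and $k\ge1$,
\[
\big|\mathrm{Corr}(\ind_{E_{1,n}},\ind_{E_{2,n}})\big|\le\min\Big\{\frac{C_k}{n-1},\ 12\,n^{-7/16}\Big\}.
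\]
\end{theorem}

\subsection{Proofs}
\subsubsection{Proof of Theorem~\ref{thm:family}}
Let $k\ge2$, $\delta\ge0$, $y\in(0,1)$ and $z\equiv(k-1)/\log(1/y)$. The function $t^{z+\delta}f_k(t)$ is maximal when $\log(1/t)=(k-1)/(z+\delta)$. Evaluating it there gives
\begin{equation}\label{eq:tilt}
t^\delta f_k(t)\le\Big(\frac z{z+\delta}\Big)^{k-1}\Big(\frac yt\Big)^zf_k(y),\qquad t>0.
\end{equation}

\begin{lemma}\label{lem:dense}
Let $k\ge4$, $\theta\in(0,1]$ and $L\equiv\log m\ge k\max\{1/2,2\theta\}$. Then
\[
m\rho_{n,k}\gtrsim k^{-3/2}\Big[4\theta e^{1-\theta}\Big(1-\frac{\theta k}L\Big)\Big]^k.
\]
\end{lemma}
\begin{proof}
Put $w\equiv\theta k$, so that $L-w\ge L/2\ge1$. Consider the event
\[
A\equiv\big\{\log(1/U),\log(1/V)\in[w,w+1],\ \ \log(1/T)\in[L-w,L-w+1]\big\}.
\]
On $A$ we have $a,b\le1/m$, so $\zeta^{m-1}\ge e^{-2}$. We also have $m(c-ab)=mTUV(1-T)\gtrsim e^{-w}$ there. By Eq.~\eqref{eq:v}, $v\gtrsim e^{-w}P(A)$.

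The variable $\log(1/T)$ is gamma with shape $k$ and rate two. Given that $U$ has $j$ factors, $1\le j<k$, the variables $\log(1/U)$ and $\log(1/V)$ are independent gamma variables with shapes $j$ and $k-j$ and rate one. Hence
\[
P(A)\gtrsim\frac{(L-w)^{k-1}}{m^2(k-1)!}\sum_{j=1}^{k-1}\binom kj\frac{w^{k-2}}{(j-1)!\,(k-j-1)!}=\frac{(L-w)^{k-1}}{m^2(k-1)!}\binom{2k-2}{k-1}\frac{w^{k-2}}{(k-2)!},
\]
by Vandermonde's identity. Stirling's formula gives $\binom{2k-2}{k-1}\gtrsim4^k/\sqrt k$ and $w^{k-2}/(k-2)!\gtrsim(e\theta)^k/\sqrt k$. Consequently,
\[
m^2v\gtrsim k^{-1}\big[4\theta e^{1-\theta}(1-w/L)\big]^kf_k(1/m).
\]

It remains to show that $mp(1-p)\lesssim\sqrt k\,f_k(1/m)$. Let $z\equiv(k-1)/L$, which is less than two. If $z\le1/2$, then \eqref{eq:tilt} with $\delta=0$ and $y=1/m$ gives
\[
mp\le m\int_0^1e^{-mt}f_k(t)\,dt\le\Gamma(1-z)f_k(1/m)\le\sqrt\pi\,f_k(1/m).
\]
If $z>1/2$, use $(1-a)^m\le(ma)^{z-1}$ when $z\le1$, and $1-(1-a)^m\le(ma)^{z-1}$ when $1<z<2$. In both cases,
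\[
mp(1-p)\le m^z\,\E a^{z-1}=e^{k-1}z^{-k}\le2\Big(\frac{eL}{k-1}\Big)^{k-1}\lesssim\sqrt k\,f_k(1/m).\qedhere
\]
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:family})]
Put $\lambda\equiv\sqrt{2-\alpha}$ and $\mu\equiv\sqrt{1-\alpha}$, so that $\lambda^2-\mu^2=1$ and $B_\alpha=4(\lambda-\mu)^2$.
\begin{enumerate}
\item Since $\rho_{n,1}=1/n$, assume that $k\ge2$. From $c\le\min\{a,b\}$ we get $\zeta\le1-\max\{a,b\}$ and $c-ab\le c(1-\max\{a,b\})$. Let $\eta\equiv\lambda(\lambda-\mu)/2$. Then Eq.~\eqref{eq:v} yields
\[
v\le m\,\E\big[c(1-a)^{m/2}(1-b)^{m/2}\big]\le m\,\E\big[c\,(a/b)^{\alpha+\eta}(1-a)^m\big].
\]
The second step is the weighting used in Schur's test. It follows from $2\sqrt{xy}\le rx+y/r$ with $r=(a/b)^{\alpha+\eta}$, and from the symmetry between $a$ and $b$.

Apply Eq.~\eqref{eq:TUV} and substitute $y=TU$. The last expectation becomes
\[
\int_0^1y^{1+\alpha}(1-y)^m\,2^k\,\E\Big[U^{\eta-1}V^{\mu^2-\eta}\,(y/U)^{\mu^2}f_k(y/U)\Big]dy.
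\]
By \eqref{eq:tilt} with $\delta=\mu^2$ and $t=y/U$, followed by \eqref{eq:mom}, the factor $2^k\,\E[\cdots]$ is at most
\[
\Big(\frac z{z+\mu^2}\Big)^{k-1}h(z)^kf_k(y),\qquad h(z)\equiv\frac1{z+\eta}+\frac1{\lambda^2-\eta}=\frac{z+\lambda^2}{(z+\eta)(\lambda^2-\eta)},
\]
where $z=(k-1)/\log(1/y)$. Because $\lambda^2-\eta=\lambda(\lambda+\mu)/2$, we have $h(z)\le h(0)=4$. Moreover, expanding with $\lambda^2-\mu^2=1$ verifies that
\[
4\eta(z+\mu^2)(z+\eta)-z(z+\lambda^2)=(\lambda-\mu)^2(z-\lambda\mu)^2\ge0.
\]
Thus $zh(z)/(z+\mu^2)\le4\eta/(\lambda^2-\eta)=B_\alpha$, and we conclude that
\[
v\le4B_\alpha^{k-1}\,m\,\E\big[a^{1+\alpha}(1-a)^{m-1}\big].
\]

By Eq.~\eqref{eq:rec} and induction on $k$, $q_{1,k}(l)\le q_{0,k}(l)$ for all $l$. This and Lemma~\ref{lem:qp} give
\begin{align*}
m\,\E[a(1-a)^{m-1}]&=q_{1,k}(m)\le\min\{p,1-p\}\le2p(1-p),\\
m\,\E[a^2(1-a)^{m-1}]&=\frac{2q_{2,k}(n-1)}{n-1}\le\frac{2p(1-p)}n.
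\end{align*}
By H\"older's inequality, $m\,\E[a^{1+\alpha}(1-a)^{m-1}]\le2p(1-p)n^{-\alpha}$, which proves the first part.

\item For $\alpha=1$, take $\theta=1$ in Lemma~\ref{lem:dense} and let $n\to\infty$. For $\alpha<1$, suppose that $k\ge4$ and
\begin{equation}\label{eq:choice}
k\le\lambda\mu\log m\le k+1,
\end{equation}
and take $\theta=1-\mu/\lambda$. Then $L\ge k/\sqrt2$ and $\theta k/L\le\mu/(\lambda+\mu)<1/2$, so Lemma~\ref{lem:dense} applies. Since $4\theta\lambda/(\lambda+\mu)=B_\alpha$, it gives
\[
m\rho_{n,k}\gtrsim k^{-3/2}B_\alpha^k\,e^{k\mu/\lambda}\ge e^{-1}k^{-3/2}B_\alpha^k\,m^{1-\alpha}.
\]
For every large $k$, some integer $m$ satisfies \eqref{eq:choice}, and the first lower bound follows. For the second, take $\alpha=7/16$ and $k=\lfloor\frac{15}{16}\log m\rfloor$.\qedhere
\end{enumerate}
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:threshold}}
\begin{lemma}\label{lem:sparse}
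For all $n\ge3$ and $k\ge1$,
\[
(3/2)^k\rho_{n,k}\ge\frac{3^kv}m\ge1-(3/4)^k-2\sqrt m\,(27/35)^k.
\]
If $\sqrt m\,(4/5)^k<1$, then also $(3/2)^k\rho_{n,k}\le[1-\sqrt m\,(4/5)^k]^{-2}$.
\end{lemma}
\begin{proof}
Coordinatewise integration gives $\E a^s=(1+s)^{-k}$ for $s>-1$, and
\begin{equation}\label{eq:cm}
\E c=3^{-k},\qquad\E(c\sqrt a)=(9/35)^k,\qquad\E(ca)=(5/24)^k.
\end{equation}
The first inequality follows from $1-p\le m\,\E a=m2^{-k}$. Since $1-(1-a)^m\le\min\{1,ma\}\le\sqrt{ma}$, we have
\[
1\ge\zeta^{m-1}\ge1-\sqrt{ma}-\sqrt{mb}.
\]
Hence Eq.~\eqref{eq:v} yields $v/m\ge\E c-\E(ab)-2\sqrt m\,\E(c\sqrt a)$, which is the second inequality.

For the upper bound, we have $v\le m3^{-k}$ and $p\ge1-\E\sqrt{ma}\ge1-\sqrt m\,(4/5)^k$. In addition, $1-e^{-u}\ge u-u^{3/2}$ for $u\ge0$, so
\[
1-p\ge\E\big[ma-(ma)^{3/2}\big]=m2^{-k}\big[1-\sqrt m\,(4/5)^k\big].\qedhere
\]
\end{proof}

\begin{remark}\label{rem:ex}
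Take $k=100$ and $n=10^{20}$. Then $n(2/3)^k>245$ and $(3/4)^k+2\sqrt m\,(27/35)^k<0.11$. Lemma~\ref{lem:sparse} gives $n\rho_{n,k}>218$, whereas $n\eps_{n,k}\le k=100$. This counterexample to \eqref{eq:JZ} involves no limiting argument.
\end{remark}

\begin{proof}[Proof (Theorem~\ref{thm:threshold})]
Bernoulli's inequality gives $k/(n+k)\le\eps_{n,k}\le k/n$. All the estimates below are for $k\to\infty$, uniformly in the stated ranges of $n$.
\begin{enumerate}
\item Suppose that $n\le2\nu_k$. Since $\frac{27}{35}\sqrt{3/2}<\frac45\sqrt{3/2}<0.98$, Lemma~\ref{lem:sparse} gives $\rho_{n,k}=(2/3)^k[1+O(0.98^k)]$. This proves \eqref{eq:ratio}. In particular, \eqref{eq:JZ} holds for $n\le\nu_k/2$ when $k$ is large.

\item Suppose that $n\ge2\nu_k$. If $m\le e^{k/2}$, then Lemma~\ref{lem:sparse} and $\frac{27}{35}e^{1/4}<1$ give $n\rho_{n,k}\ge2k[1-o(1)]$. If $m>e^{k/2}$, then Lemma~\ref{lem:dense} with $\theta=1/4$ gives $n\rho_{n,k}\gtrsim k^{-3/2}(e^{3/4}/2)^k$, where $e^{3/4}>2$. In both cases $n\rho_{n,k}>k$ for large $k$, so \eqref{eq:JZ} fails.

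\item Suppose that $\nu_k/2\le n\le2\nu_k$. By Eqs.~\eqref{eq:v} and \eqref{eq:cm}, increasing $n$ by one lowers $v/m$ by
\[
\E\big[(c-ab)\zeta^{m-1}(1-\zeta)\big]\le\E[c(a+b)]=2(5/24)^k.
\]
By Lemma~\ref{lem:sparse}, $v/m\ge3^{-k}[1-o(1)]$. Both $p$ and $(1-p)/m=\E[\frac am\sum_{i=0}^{m-1}(1-a)^i]$ are non-increasing in $m$. Since $n(5/8)^k\le2k(15/16)^k\to0$, it follows that
\[
\frac{\rho_{n+1,k}}{\rho_{n,k}}\ge1-O\big((5/8)^k\big)=1-o(1/n).
\]
On the other hand, the mean value theorem gives
\[
\eps_{n,k}-\eps_{n+1,k}\ge\frac k{n(n+1)}\Big(1-\frac1n\Big)^{k-1}\ge\frac{\eps_{n,k}}{2n}
\]
for large $k$. Hence $\rho_{n,k}/\eps_{n,k}$ is strictly increasing in this range.
\end{enumerate}
For large $k$, the values of $n$ which satisfy \eqref{eq:JZ} therefore form an interval $\{3,\ldots,n_k\}$. The estimate for $n_k$ follows from \eqref{eq:ratio}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:indep}}
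Let $p_n\equiv P(E_{1,n})=q_{0,k}(n-1)$ and $e_n\equiv P(E_{1,n}\cap E_{2,n})$. Up to a null set, $\{X_1,X_2\in W\}$ is the disjoint union of
\[
E_{1,n}\cap E_{2,n},\qquad\{X_1\in W,\ X_1\prec X_2\},\qquad\{X_2\in W,\ X_2\prec X_1\}.
\]
Each of the last two events has probability $p-p_n$. Hence
\begin{equation}\label{eq:en}
e_n-p_n^2=v-(p-p_n)(2-p-p_n)\le v.
\end{equation}
Eq.~\eqref{eq:rec} gives $(n-1)p\le np_n$, and clearly $1-p\le1-p_n$. The correlation is therefore at most $\frac n{n-1}\rho_{n,k}$. It is at least $-1/(n-1)$, since the indicators are exchangeable and $\mathrm{Var}\,K_n\ge0$. The theorem now follows from $C_k\ge1$, $\rho_{n,k}\le C_k/n$ and $\rho_{n,k}\le8n^{-7/16}$. \qed

\begin{remark}\label{rem:Bai}
For fixed $k\ge2$, Eq.~\eqref{eq:rec} and the first formula in \eqref{eq:known} give $(n-1)(p-p_n)=p_n-q_{0,k-1}(n-1)\sim p_n$. By Eq.~\eqref{eq:en}, the limit $n\rho_{n,k}\to C_k$ is then equivalent to $\mathrm{Var}\,K_n\sim(C_k-1)\,\E K_n$. Thus $C_k=2+(k-1)!\,c_k$, and the values of $C_2$ and $C_3$ found above agree with those of $c_2$ and $c_3$ in \cite{BCHL}.
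\end{remark}

\end{document}
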